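# On the Directions of the Final Steps of the BFGS Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Schnabel observed that on a quadratic function the steps $s_k$ and $s_{k+2}$ of a superlinearly convergent quasi-Newton method become conjugate, so that the final steps cannot line up. We ask how many directions these steps must use. Consider a nonterminating run of the BFGS method with unit steps on a strictly convex quadratic, and let $m$ be the dimension of the space in which it eventually moves. We prove that the limit points of the normalized steps span more than $m/2$ dimensions for every positive definite initial matrix. They span all $m$ dimensions if the initial matrix lies on one side of the inverse Hessian. In that case they can be weighted so that they are, up to an absolute constant, as evenly spread as a conjugate basis. For non-quadratic functions with a Lipschitz Hessian, positive definite at the solution, we prove a local analogue for a self-scaling BFGS method whose scaled matrices are kept below the inverse Hessian at the solution. Its limiting directions span exactly the subspace on which its limiting matrix is correct, and obey the same bound.

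## 1. Introduction

This paper concerns the steps that a quasi-Newton method takes as it closes in on a solution $x_*$ of the problem

$$\min_{x\in R^n} f(x). \tag{1.1}$$

Throughout, $A=\nabla^2 f(x_*)$ is positive definite. We study the direct prediction iteration

$$x_{k+1}=x_k-H_k\nabla f(x_k), \tag{1.2}$$

where $H_0$ is symmetric and positive definite and

$$H_{k+1}=\gamma_k\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k}. \tag{1.3}$$

Here $s_k=x_{k+1}-x_k$ and $y_k=\nabla f(x_{k+1})-\nabla f(x_k)$. Formula (1.3) is the self-scaling BFGS update, and $\gamma_k=1$ gives the BFGS update. A run is *nonterminating* if no $x_k$ equals $x_*$.

At the end of Section 3 of his report on (1.3), Schnabel [12] notes that $y_k^T(x_{k+2}-x_*)=0$ when $f$ is quadratic. Under superlinear convergence, $s_k$ and $s_{k+2}$ therefore become conjugate. He uses this to dispose of a conjecture that the final steps are nearly parallel.

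This argument produces two directions, whatever the value of $n$. Two is all that steepest descent with exact line searches uses in the limit on a quadratic (Akaike [1]). Our question is whether the BFGS method can behave in the same way. Can its final steps settle into a plane, or into a hyperplane?

Write $\langle u,v\rangle_A=u^TAv$. Let $\Omega$ be the set of limit points of $s_k/\|s_k\|_A$; we call these the *limiting directions*. We say that $\Omega$ is *$\kappa$-spread over* a subspace $V$ if there are finitely many $u^{(j)}\in\Omega$, and weights $\theta_j\ge0$ summing to 1, such that

$$\sum_j\theta_j\langle v,u^{(j)}\rangle_A^2\ \ge\ \kappa\|v\|_A^2\qquad\text{for all } v\in V. \tag{1.4}$$

If $\kappa>0$, then $\Omega$ spans at least $\dim V$ dimensions, and every unit vector of $V$ makes a cosine of at least $\sqrt\kappa$ with some limiting direction. Taking traces shows that $\kappa\le1/\dim V$. A conjugate basis of $V$ attains this value.

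Sections 2–4 treat nonterminating BFGS runs on quadratics. Let $m$ be the dimension of the space in which the run eventually moves. Theorem 4.1 shows that $\Omega$ is $(c/m)$-spread over a subspace of dimension greater than $m/2$, where $c>0$ is an absolute constant. This subspace has the full dimension $m$ if $H_0-A^{-1}$ is semidefinite. That is the case for the initial matrix used by Rodomanov and Nesterov [11], the identity divided by a Lipschitz constant of the gradient.

Section 5 treats non-quadratic functions, with $x_0$ near $x_*$ and $H_0\preceq A^{-1}$. We take $\gamma_k=1-M\|s_{k-1}\|$ with $M$ large, a version of the correction strategy of [10, 14]. Theorem 5.1 shows that on a nonterminating run $\Omega$ spans exactly the null space of $H_\infty A-I$, where $H_\infty=\lim H_k$. It is $(c/m)$-spread over this space, with $m$ its dimension. An example shows that the scaling cannot simply be omitted. Section 6 lists what remains open.

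The earlier work known to us mostly runs in the opposite direction. Conn, Gould and Toint [4] and Boggs and Tolle [2] impose conditions on the steps and deduce properties of the matrices. Ge and Powell [6] prove that the BFGS matrices converge, and identify the limit on quadratics. Together with the condition of Dennis and Moré [5], this shows that the limit is correct on $\Omega$, but it gives no lower bound on $\Omega$. Powell [9] analyzes the quadratic iteration in two variables. The methods of [7, 10] obtain useful update directions by choosing them separately from the steps. Xu and Hu [13] show that a classical rate estimate for exact line searches fails when its conditions on the steps are dropped. We know of no earlier lower bound on the limiting directions of (1.2)–(1.3) beyond Schnabel's.

Convergence of the matrices does not by itself imply our results. In $R^2$, apply BFGS updates for $\frac12\|x\|^2$ along prescribed directions at angles $(-1)^kk^{-1/2}$ from a fixed axis. Each update multiplies the error by the squared cosine of the angle between successive directions. Thus $H_k\to I$, although the directions line up. Our proofs use the way each step determines the next. They also use a logarithmic determinant as a potential, an idea that goes back to Powell [8] and Byrd and Nocedal [3].

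## 2. The BFGS iteration on a quadratic function

The iteration is invariant under affine changes of variables, so in all proofs we take $x_*=0$ and $A=I$. We write $\|\cdot\|$ for the $\ell_2$ norm, and set

$$u_k=s_k/\|s_k\|,\qquad P_k=I-u_ku_k^T.$$

In this section $f(x)=\frac12\|x\|^2$, $\gamma_k=1$ and $E_k=I-H_k$.

**Lemma 2.1** Let $a_k=u_k^TE_ku_k$, $z_k=P_kE_ku_k$ and $\beta_k=u_k^TH_k^{-1}u_k$. As long as $x_k\ne0$,

$$E_{k+1}=P_kE_kP_k,\qquad s_{k+1}=\beta_k\|s_k\|(\alpha_ku_k+z_k), \tag{2.1}$$

where

$$\alpha_k=1-1/\beta_k=a_k+z_k^TH_{k+1}^{-1}z_k. \tag{2.2}$$

On a nonterminating run, $r_k=\|\alpha_ku_k+z_k\|$ is positive and tends to zero, and $|\alpha_k-a_k|\le r_k/10$ for all large $k$.

*Proof:* Since $y_k=s_k$, we have $H_{k+1}=P_kH_kP_k+u_ku_k^T$. From $x_k=-H_k^{-1}s_k$ we get $u_k^Tx_{k+1}=(1-\beta_k)\|s_k\|$ and

$$P_kH_kP_kx_{k+1}=P_kH_k(x_k+\beta_k\|s_k\|u_k)=-\beta_k\|s_k\|z_k.$$

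This gives (2.1). The second equality in (2.2) is the Schur complement formula for $1/\beta_k$.

The matrices $H_k$ and $H_k^{-1}$ are bounded, by interlacing. Also $\|E_k\|_F^2-\|E_{k+1}\|_F^2=a_k^2+2\|z_k\|^2$, so $a_k$ and $z_k$ tend to zero. The remaining claims follow from (2.2) and $\|z_k\|\le r_k$. ∎

For a nonterminating run, define

$$N=\bigcap_k\operatorname{span}\{s_j:j\ge k\},\qquad m=\dim N. \tag{2.3}$$

The next lemma describes $N$. The limit in part (a) is of the kind found by Ge and Powell [6], and we include a proof for completeness. Recall that a vector is *cyclic* for a symmetric matrix exactly when no eigenvector is orthogonal to it. The eigenvalues are then simple.

**Lemma 2.2** (a) On a nonterminating run, $m\ge2$. For all large $k$, the space $N$ contains $u_k$ and is invariant under $E_k$, and the null space of $E_k|_N$ is spanned by $u_{k-1}$. Moreover $E_k|_N\to0$.

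(b) Suppose that $E_0$ is positive or negative definite, and that $K_0=\operatorname{span}\{H_0^jx_0:j\ge0\}$ has dimension at least 2. Then the run is nonterminating and $N=K_0$.

*Proof:* Let $K_k$ be the Krylov space of $E_k$ and $u_k$. By (2.1) it is invariant under $E_{k+1}$ and contains $u_{k+1}$. Hence it contains $u_j$ for all $j\ge k$.

Conversely, $E_ju_j$ and the range of $E_j-E_{j+1}$ lie in $\operatorname{span}\{u_j,u_{j+1}\}$. So $\operatorname{span}\{u_j:j\ge k\}$ is invariant under $E_k$, and it equals $K_k$. Thus $K_k=N$ for large $k$.

We now work in $N$, where $u_k$ is cyclic for $E_k$. The null vector $u_{k-1}$ therefore spans the null space. If $m=1$, then $E_k=0$ and the run terminates.

The singular values of $E_k$ are nonincreasing. Suppose that some of their limits are positive, and let $\sigma$ be the least positive limit. For large $k$, every eigenvalue of $E_k$ has modulus at least $\sigma$ or at most $\sigma/4$. Let $\Pi_k\neq0$ be the spectral projector for the first group, and let $Q=I-\Pi_{k+1}$. For large $k$,

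$$Qu_k=u_k,\qquad \|QE_kQ\|\le\sigma/2,\qquad \Pi_{k+1}E_kQ=r_k\Pi_{k+1}u_{k+1}u_k^T .$$

It follows that

$$\sigma\|\Pi_kQ\|\le\|\Pi_kE_kQ\|\le\tfrac\sigma2\|\Pi_kQ\|+r_k\|\Pi_{k+1}u_{k+1}\|.$$

Hence $\|\Pi_ku_k\|\le(2r_k/\sigma)\|\Pi_{k+1}u_{k+1}\|$. Iterating and using $r_k\to0$ gives $\Pi_ku_k=0$, which contradicts cyclicity. This proves (a).

For (b), work in $K_0$. Assume that $u_k$ is cyclic for $E_k$ and that the compression of $E_k$ to $u_k^\perp$ is definite. Both hold for $k=0$.

An eigenvector of the compression orthogonal to $z_k$ would be an eigenvector of $E_k$ orthogonal to $u_k$. So $z_k$ is cyclic for the compression, and in particular nonzero. The matrix $H_k^{-1}-I$ is semidefinite and does not annihilate $u_k$, so $\alpha_k\ne0$. By (2.1), $u_{k+1}$ is then cyclic for $E_{k+1}$ and is not orthogonal to its null vector $u_k$. Both assumptions therefore hold at $k+1$. ∎

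## 3. Estimates for a single update

We now isolate one step of (2.1). Let $E$ be symmetric, $u$ a unit vector, $P=I-uu^T$ and $\alpha$ real. Put

$$a=u^TEu,\quad z=PEu,\quad \bar E=PEP,\quad r=\|\alpha u+z\|,\quad \bar u=\pm(\alpha u+z)/r,$$

and assume that

$$r>0,\qquad |\alpha-a|\le r/10. \tag{3.1}$$

Then $|\alpha|\le r$, $\|z\|\le r$ and $\|Eu\|\le1.1r$. The letter $C$ will denote absolute constants, not always the same.

For complex $w$ at which the inverses exist, define

$$R=(I+wE)^{-1},\quad \bar R=(I+w\bar E)^{-1},\quad \varphi=u^TRu,\quad \psi=\bar u^T\bar R\bar u.$$

Note that $\bar Ru=u$. Block elimination with respect to $u$ and $u^\perp$ gives

$$\det(I+w\bar E)=\varphi\det(I+wE), \tag{3.2}$$

$$\bar R-R=uu^T-Ruu^TR/\varphi, \tag{3.3}$$

$$Ru/\varphi=u-w\bar Rz=(1+w\alpha)u\mp wr\bar R\bar u, \tag{3.4}$$

$$1/\varphi=1+wa-w^2z^T\bar Rz=1+wa+w^2\alpha^2-w^2r^2\psi. \tag{3.5}$$

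The plan is to sum (3.3) along a run with $w$ large. The left sides add up to nearly the identity. On the right, (3.4) shows that most of the terms $uu^T$ are cancelled by the subtracted term of the same step or of the next. We shall show that the uncancelled terms have total weight at most $Cm$ for suitable $w$.

**Lemma 3.1** For $\tau>0$ let $G=1/|\varphi(i\tau)|$ and $\Lambda=1/|\varphi(i\tau)\psi(i\tau)|$. Then $1\le G\le\Lambda$, and both are nondecreasing in $\tau$. Moreover:

(a) if $\tau r\ge9$, then $\Lambda\ge5/4$;

(b) if $\tau r\ge9\Lambda$, then $\alpha^2\ge r^2/(2\Lambda)$;

(c) if $\tau\|\bar E\bar u\|\le3$, then $\tau r\le25\Lambda^{3/2}$.

*Proof:* By (3.2), $G^2=\prod_j(1+\tau^2\sigma_j^2)/(1+\tau^2\bar\sigma_j^2)$, where $\sigma_j\ge\bar\sigma_j$ are the ordered singular values of $E$ and $\bar E$. So $G$ is at least 1 and nondecreasing. The same argument applies to $1/|\psi(i\tau)|$.

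At $w=i\tau$ we have $\|Ru\|^2=\operatorname{Re}\varphi\le|\varphi|$. Therefore (3.4) and (3.5) give

$$\tau\|\bar Rz\|\le\sqrt{G-1},\qquad \tau|a|\le G+\tau\|z\|\sqrt{G-1}. \tag{3.6}$$

(a) Suppose that $\Lambda<5/4$. Then $\tau\|\bar Rz\|\le1/2$ and $\tau|\alpha|\le5/4+0.6\tau r$. Also

$$0.8r\le r|\psi|\le r\|\bar R\bar u\|\le|\alpha|+\|\bar Rz\|.$$

Together these give $0.2\tau r\le7/4$, so $\tau r<9$.

(b) By (3.5), $\tau^2r^2\le\Lambda(2+1.1\tau r+\tau^2\alpha^2)$. When $\tau r\ge9\Lambda$, the first two terms on the right total less than $\tau^2r^2/2$.

(c) Since $\bar Ez=\pm r\bar E\bar u$, we have

$$\|z\|^2\le\|\bar Rz\|\,\|(I+i\tau\bar E)z\|\le4r\|\bar Rz\|.$$

Thus $\tau\|z\|\le2G^{1/4}\sqrt{\tau r}$. By (3.1) and (3.6),

$$0.9\tau r\le\tau|a|+\tau\|z\|\le G+4G^{3/4}\sqrt{\tau r}.$$

This is impossible if $\tau r>25G^{3/2}$. ∎

Now let $w$ be real and positive. Set $\chi=1$ if $wr\ge1$, and $\chi=0$ otherwise. When $\varphi>0$, $\psi>0$ and $1+w\alpha\ne0$, put

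$$p=\frac{Ru}{\sqrt\varphi},\quad \bar p=\frac{\bar R\bar u}{\sqrt\psi},\quad \lambda=\frac{1}{\sqrt\varphi\,|1+w\alpha|},\quad \mu=\frac{wr\sqrt\psi}{|1+w\alpha|}.$$

Equations (3.4) and (3.5) become

$$u=\pm\lambda p\pm\mu\bar p,\qquad \lambda^2+\mu^2=1+\frac{w(a-2\alpha)}{(1+w\alpha)^2}. \tag{3.7}$$

We measure the amount by which $(\lambda,\mu)$ exceeds $(1-\chi,\chi)$ by

$$D(w)=\min\{1,\ \max\{0,\ \lambda-(1-\chi),\ \mu-\chi\}\},$$

and set $D(w)=0$ where $\lambda$ and $\mu$ have not been defined.

**Lemma 3.2** Where $\lambda$ and $\mu$ are defined, every vector $v$ satisfies

$$(1-2D)(v^Tu)^2\le(1-\chi+D)(v^Tp)^2+(\chi+D)(v^T\bar p)^2. \tag{3.8}$$

Furthermore, for every $W>0$,

$$\int_0^WD(w)\frac{dw}{w}\le C\big[\min\{1,Wr\}+\log\Lambda(W)\big]. \tag{3.9}$$

*Proof:* Inequality (3.8) is trivial if $D=1$. Otherwise it follows from (3.7), the Cauchy–Schwarz inequality and $1/(1+2D)\ge1-2D$.

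To pass from real to imaginary $w$, we use a classical argument for Kolmogorov's inequality on conjugate functions. The rational functions $w\varphi(w)$ and $-1/(w\varphi(w))$ map the upper half plane into itself. If $F$ is either one, then $\operatorname{Re}\sqrt{F/i}$ is a positive harmonic function and is at least $\sqrt{|F|/2}$. The Poisson integral of its boundary values is at most its value at $i\tau$. The Poisson kernel is at least $1/(2\pi\tau)$ on $[\tau/2,\tau]$, so

$$\int_{\tau/2}^{\tau}|\varphi(w)|^{\pm1/2}\frac{dw}{w}\le C|\varphi(i\tau)|^{\pm1/2}. \tag{3.10}$$

The same holds for $\psi$. Write $\Lambda=\Lambda(W)$, note that $|a-2\alpha|\le1.1r$, and divide $(0,W]$ into three ranges.

If $wr\le1/2$, then $|1+w\alpha|\ge1/2$. Hence $\lambda\le1+Cwr$ and $\mu\le2wr|\psi|^{1/2}$. Summing (3.10) over dyadic intervals, with $|\psi(i\tau)|\le1$, bounds this part of the integral by $C\min\{1,Wr\}$.

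The range $1/2<wr<9\Lambda$ is empty unless $Wr>1/2$. It contributes at most $\log(18\Lambda)$.

The range $wr\ge9\Lambda$ is empty unless $Wr\ge9\Lambda$. In that case Lemma 3.1(b) gives $w|\alpha|\ge wr/\sqrt{2\Lambda}\ge2$ throughout the range. Hence

$$\mu\le1+\frac{C\Lambda}{wr},\qquad \lambda\le\frac{C\sqrt\Lambda}{wr}|\varphi|^{-1/2}.$$

By (3.10), the part of this range in $[\tau/2,\tau]$ contributes at most $C\Lambda/(\tau r)$ when $\tau\le W$. The sum over those $\tau=2^{-j}W$ with $\tau r\ge9\Lambda$ is at most $C$. ∎

## 4. Limiting directions on quadratic functions

**Theorem 4.1** There is an absolute constant $c>0$ with the following property. Let $f$ be a strictly convex quadratic, and consider a nonterminating run of (1.2)–(1.3) with $\gamma_k=1$. Define $N$ and $m$ by (2.3). Let $n_+$ and $n_-$ be the numbers of positive and negative eigenvalues of $H_0-A^{-1}$, and put

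$$\nu=\min\{n_+,\ n_-,\ \lfloor(m-1)/2\rfloor\}.$$

Then $\Omega$ is $(c/m)$-spread over a subspace of $N$ of dimension $m-\nu$. In particular, $\Omega$ spans more than $m/2$ dimensions, and it spans $N$ if $H_0-A^{-1}$ is semidefinite.

*Proof:* Work in $N$. Fix any $k_0$ so large that the conclusions of Lemmas 2.1 and 2.2(a) hold from $k_0$ on, and $\|E_{k_0}\|\le1$.

Compression does not increase the number of eigenvalues of either sign, and $E_{k_0}$ has rank $m-1$. Replacing all $E_k$ and $\alpha_k$ by their negatives if necessary, we may assume that $E_{k_0}$ has at most $\nu$ negative eigenvalues. Section 3 applies at each $k\ge k_0$, with $\bar E=E_{k+1}$ and $\bar u=u_{k+1}$. We attach the subscript $k$ to its quantities.

*Summation for fixed $w$.* Exclude the countably many $w>0$ for which some $I+wE_k$ is singular or some $1+w\alpha_k$ vanishes. The number of negative eigenvalues of $I+wE_k$ is nonincreasing in $k$, and by (3.2) it changes whenever $\varphi_k<0$. So $\varphi_k<0$ for at most $\nu$ indices.

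Let $V_w$ be the orthogonal complement of the vectors $R_ku_k$ at these indices. Then $\dim V_w\ge m-\nu$. For a unit vector $v\in V_w$ put

$$\epsilon_k=v^Tu_k,\qquad Y_k=v^TR_ku_k/\sqrt{|\varphi_k|}.$$

Since $Y_k=0$ whenever $\varphi_k<0$, equation (3.3) gives

$$v^TR_{k+1}v-v^TR_kv=\epsilon_k^2-Y_k^2. \tag{4.1}$$

Let $d_k=1$ if $\varphi_k<0$ or $\varphi_{k+1}<0$, and let $d_k=D_k(w)$ otherwise. By (3.8), for all $k\ge k_0$,

$$(1-2d_k)\epsilon_k^2\le(1-\chi_k+d_k)Y_k^2+(\chi_k+d_k)Y_{k+1}^2. \tag{4.2}$$

Define $q_{k_0-1}=1$, and for $k\ge k_0$ define

$$q_k=d_k+d_{k+1}+(\chi_k-\chi_{k+1})^+,\qquad b_k=2d_k+q_{k-1}+q_k.$$

Let $T(w)=\sum_{k\ge k_0}b_k$.

The coefficients of $Y_k^2$ in the inequalities (4.2) total at most $1+q_{k-1}$. Divide the $k$th inequality by $(1+q_{k-1})(1+q_k)$. The coefficients of each $Y_k^2$ then total at most 1, and the coefficient of $\epsilon_k^2$ is at least $1-b_k$. Adding the inequalities gives

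$$\sum_{k=k_0}^K(\epsilon_k^2-Y_k^2)\le\sum_{k=k_0}^Kb_k\epsilon_k^2+(\chi_K+d_K)Y_{K+1}^2.$$

If $T(w)<\infty$, the last term tends to zero, because $d_K\to0$, $r_K\to0$ and $Y_K$ is bounded. With (4.1) we obtain

$$v^T(R_\infty-R_{k_0})v\le\sum_{k\ge k_0}b_k(v^Tu_k)^2, \tag{4.3}$$

where $R_\infty=\lim R_k=I$.

*Choice of $w$.* We have

$$T(w)\le1+12\nu+\sum_k\big[6D_k(w)+2(\chi_k-\chi_{k+1})^+\big].$$

For $w\le W$, the function $(\chi_k-\chi_{k+1})^+$ vanishes outside $[1/r_k,\tau]$, where $\tau=\min\{W,1/r_{k+1}\}$. Since $\tau\|E_{k+1}u_{k+1}\|\le1.1$, Lemma 3.1(c) gives $\tau r_k\le25\Lambda_k(W)^{3/2}$. This function therefore obeys the same bound (3.9) as $D_k$. Hence

$$\int_1^WT(w)\frac{dw}{w}\le(1+12\nu)\log W+C\sum_k\big[\min\{1,Wr_k\}+\log\Lambda_k(W)\big]. \tag{4.4}$$

By (3.2), the logarithms telescope:

$$\sum_k\log\Lambda_k(\tau)\le2\log|\det(I+i\tau E_{k_0})|\le2m\log(1+\tau).$$

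Lemma 3.1(a) then gives $\#\{k:\tau r_k\ge9\}\le Cm\log(1+\tau)$. For $W\ge2$ it follows that

$$\sum_k\min\{1,Wr_k\}=\int_0^1\#\{k:Wr_k\ge t\}\,dt\le Cm\log W. \tag{4.5}$$

The right side of (4.4) is thus at most $Cm\log W$. So there are arbitrarily large $w$, outside the excluded set, with $T(w)\le Cm$.

*Conclusion.* As $w\to\infty$, $R_{k_0}$ tends to $u_{k_0-1}u_{k_0-1}^T$, by Lemma 2.2(a). For a large $w$ as above, consider

$$S=u_{k_0-1}u_{k_0-1}^T+\sum_{k\ge k_0}b_ku_ku_k^T.$$

Its trace is at most $Cm$, and by (4.3) we have $v^TSv\ge1/2$ for all unit $v\in V_w$. Thus $S/\operatorname{tr}S$ has $m-\nu$ eigenvalues that are at least $c/m$. It also lies in the closed convex hull of $\{u_ku_k^T:k\ge k_0-1\}$.

Let $k_0\to\infty$ and take a convergent subsequence of these normalized matrices. The limit lies in the convex hull of $\{uu^T:u\in\Omega\}$ and has the same eigenvalue property. This is (1.4). ∎

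By the trace bound following (1.4), the constant $c/m$ cannot be improved by more than an absolute factor. Combining the theorem with Lemma 2.2(b) gives a statement in terms of the initial data alone.

**Corollary 4.2** Let $f$ be a strictly convex quadratic in $n\ge2$ variables, and let $\gamma_k=1$. Suppose that $H_0-A^{-1}$ is positive or negative definite, and that $H_0A$ has distinct eigenvalues. Suppose also that $x_0-x_*$ has a nonzero component along each eigenvector of $H_0A$. Then the run is nonterminating, and for every $v\ne0$,

$$\limsup_{k\to\infty}\frac{|\langle v,s_k\rangle_A|}{\|v\|_A\|s_k\|_A}\ge\sqrt{c/n}.$$

Theorem 4.1 also applies to nonterminating runs with a line search that eventually accepts only unit steps. Indeed $E_{k+1}=P_kE_kP_k$ for any step length, so the earlier iterations cannot increase $n_+$ or $n_-$.

## 5. Limiting directions of a self-scaling method on non-quadratic functions

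When $f$ is not quadratic, each update adds an error of order $\|x_k-x_*\|$, which may have either sign. A slight scaling makes this error one-sided.

**Theorem 5.1** Let $f$ be twice continuously differentiable near $x_*$, with $\nabla f(x_*)=0$, $A$ positive definite and

$$\|\nabla^2f(x)-A\|\le\ell\|x-x_*\|.$$

Let $0\prec H_0\preceq A^{-1}$, $\gamma_0=1$, and $\gamma_k=1-M\|s_{k-1}\|$ for $k\ge1$. For every sufficiently large $M$ there is a neighborhood of $x_*$ from which (1.2)–(1.3) is well defined and every nonterminating run has these properties:

(a) $x_k\to x_*$ Q-superlinearly, and $H_k$ has a limit $H_\infty$;

(b) $\Omega$ spans exactly $N=\{v:H_\infty Av=v\}$;

(c) $\Omega$ is $(c/m)$-spread over $N$, where $m=\dim N$ and $c>0$ is an absolute constant.

*Proof:* We reduce the iteration to a perturbation of (2.1), and then follow the effect of the perturbation on the proof of Theorem 4.1. In normalized variables put $e_k=\|x_k\|$ and $E_k=I-\gamma_kH_k$. The norm used in $\gamma_k$ becomes a fixed equivalent norm. Constants in $O(\cdot)$ may depend on the problem.

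*Local convergence.* Choose $h>0$ with $H_0\succeq2hI$. Assume that $0\preceq E_j\preceq(1-h)I$ for $j\le k$, and that $e_{j+1}\le(1-h/2)e_j$ for $j<k$.

Then $x_{k+1}=E_kx_k+O((M+1)e_0e_k)$. For small $e_0$ this gives $e_{k+1}\le(1-h/2)e_k$, and so $he_k/2\le\|s_k\|\le2e_k$. Since $\|y_k-s_k\|\le\ell e_k\|s_k\|$, the update is well defined and

$$H_{k+1}=I-P_kE_kP_k+O(e_k), \tag{5.1}$$

with a constant that depends only on $\ell$. Consequently

$$E_{k+1}=P_kE_kP_k+Z_k,\qquad Z_k=(1-\gamma_{k+1})(I-P_kE_kP_k)+O(e_k).$$

Since $I-P_kE_kP_k\succeq hI$, a sufficiently large fixed $M$ gives

$$Z_k\succeq e_kI,\qquad \|Z_k\|=O(e_k). \tag{5.2}$$

Thus $E_{k+1}\succeq0$ and $\|E_{k+1}\|\le1-2h+O(e_0/h)$. This is at most $1-h$ for small $e_0$, which completes the induction.

Next, $\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\|E_ku_k\|^2+O(e_k)$, so $E_ku_k\to0$. Since $x_{k+1}=-H_k^{-1}(I-H_k)s_k+O(e_k^2)$, we have $e_{k+1}/e_k\to0$.

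*Reduction to Section 3.* Define $a_k,z_k,\beta_k,\alpha_k$ as in Lemma 2.1, with $\gamma_kH_k$ in place of $H_k$. Then $|\alpha_k-a_k|\le\|z_k\|^2/h$. We also have

$$\nabla f(x_{k+1})=s_k-(\gamma_kH_k)^{-1}s_k+O(e_{k-1}\|s_k\|).$$

With (5.1), the computation in Lemma 2.1 gives

$$s_{k+1}=\beta_k\|s_k\|(\alpha_ku_k+z_k+\zeta_k),\qquad \|\zeta_k\|=O(e_{k-1}).$$

We absorb $\zeta_k$ into the matrix by setting

$$F_k=E_k+\zeta_ku_k^T+u_k\zeta_k^T-(u_k^T\zeta_k)u_ku_k^T.$$

If $\|z_k\|\le2\|\zeta_k\|$, we also add $(\alpha_k-a_k)u_ku_k^T$, which is $O(e_{k-1}^2)$.

Apply Section 3 with $E=F_k$, $u=u_k$ and $\alpha=\alpha_k+u_k^T\zeta_k$, so that $\bar u=u_{k+1}$. Condition (3.1) holds for large $k$. In the case just mentioned $\alpha=a$, and in the other case $r\ge\|z_k\|/2$. From now on, subscripted quantities of Section 3 refer to these data.

For a suitable constant $L$, the numbers $\delta_k=Le_{k-1}$ satisfy

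$$\|F_k-E_k\|\le\delta_k,\qquad \|F_{k+1}-P_kF_kP_k\|\le\delta_k,\qquad \delta_{k+1}/\delta_k\to0. \tag{5.3}$$

Put $\omega_k=(\delta_k\delta_{k-1})^{-1/2}$. Discard finitely many indices, so that (3.1) holds, $\omega_k$ is increasing, and $\omega_k\delta_k$ is small. Let $k(w)$ be the first index with $\omega_k\ge w$. As $w\to\infty$,

$$k(w)=o(\log w),\qquad \sum_{k\ge k(w)}w\delta_k\to0. \tag{5.4}$$

For $0<w\le\omega_k$, the matrices $R_k$, $\bar R_k$ and $R_{k+1}$ are positive definite with norm at most 2. The identity

$$R_{k+1}-\bar R_k=-wR_{k+1}(F_{k+1}-P_kF_kP_k)\bar R_k$$

and the bound $\|Ru\|^2\le2\varphi$ then give

$$R_{k+1}=\bar R_k+O(w\delta_k),\quad \varphi_{k+1}=\psi_k(1+O(w\delta_k)),\quad p_{k+1}=\bar p_k+O(w\delta_k). \tag{5.5}$$

The middle estimate also holds at imaginary arguments of modulus at most $\omega_k$, since there $\|Ru\|^2\le|\varphi|$.

*The determinant bound.* Let $W$ be large, $W_k=\min\{W,\omega_k\}$ and $\Phi_k(\tau)=\log|\det(I+i\tau F_k)|$. By (3.2) and (5.3),

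$$\Phi_{k+1}(W_{k+1})\le\Phi_k(W_k)-\log G_k(W_k)+nW_k\delta_k+n\log(W_{k+1}/W_k).$$

By (5.5) and Lemma 3.1,

$$\log\Lambda_k(W_k)\le\log G_k(W_k)+\log G_{k+1}(W_{k+1})+O(W_k\delta_k).$$

Also $\sum_kW_k\delta_k=o(\log W)$, by (5.4). Summing gives

$$\sum_k\log\Lambda_k(W_k)\le(2n+o(1))\log W-2\liminf_{k\to\infty}\Phi_k(W). \tag{5.6}$$

We use this twice. First, $\Phi_k\ge0$, so Lemma 3.1(a) and (5.4) give $\#\{k:Wr_k\ge9\}=O(\log W)$. Hence $\sum r_k<\infty$. Since $\|F_{k+1}-F_k\|\le Cr_k+\delta_k$, the matrices $F_k$, $E_k$ and $I-H_k$ have a common limit $E_\infty\succeq0$. This proves (a). The null space of $E_\infty$ is $N$, and it contains $\Omega$ because $E_ku_k\to0$.

Second, we now know that $\lim_k\Phi_k(W)\ge(n-m)\log W-O(1)$. So the sum in (5.6) is at most $(2m+o(1))\log W$. Consequently $\#\{k:Wr_k\ge9\}\le Cm\log W$ for large $W$, and (4.5) holds for large $W$.

*Summation.* Repeat the summation in Theorem 4.1, starting at $k_0=k(w)$. No $\varphi_k$ is negative, so $v$ may be any unit vector. By (5.5), relations (4.1) and (4.2) hold with errors $O(w\delta_k)$. By (5.4), inequality (4.3) holds with an error that tends to zero as $w\to\infty$, uniformly in $v$. Now $R_\infty=(I+wE_\infty)^{-1}\succeq\Pi$, the orthogonal projector onto $N$.

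The index $k$ enters $T(w)$ only when $w\le\omega_k$. For $\tau=\min\{W_k,1/r_{k+1}\}$ we have

$$\tau\|P_kF_kP_ku_{k+1}\|\le1.1+\tau\delta_k\le3,$$

so Lemma 3.1(c) applies as before. Thus (4.4) holds with $\nu=0$ and with $\Lambda_k(W_k)$ in place of $\Lambda_k(W)$. Again $T(w)\le Cm$ for arbitrarily large $w$.

It remains to bound $R_k$ at $k=k(w)$. By (5.2), $E_{k-2}\succeq e_{k-3}I$. Since $w>\omega_{k-1}$, we have $we_{k-3}\to\infty$, and so $(I+wE_{k-2})^{-1}\to0$. Also $Z_j\succeq0$ and (3.3) give

$$(I+wE_{j+1})^{-1}\preceq(I+wE_j)^{-1}+u_ju_j^T.$$

Apply this for $j=k-2$ and $j=k-1$, and use (5.3) to replace $E_k$ by $F_k$. Then (4.3) yields

$$\Pi\preceq u_{k-2}u_{k-2}^T+u_{k-1}u_{k-1}^T+\sum_{j\ge k}b_ju_ju_j^T+o(1)I.$$

The weights on the right total between 2 and $Cm$. Normalize them and let $w\to\infty$, as in Theorem 4.1. This proves (c), and (c) together with $\Omega\subset N$ proves (b). ∎

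In particular, this method has $H_k\to A^{-1}$ if and only if its limiting directions span $R^n$. The following example shows that the equivalence can fail without the scaling. It also shows that Schnabel's conjugacy relation does not extend to every run on a non-quadratic function.

**Example 5.2** Let $n\ge2$ and $f(x)=\frac12\|x\|^2+\frac13\xi^3$, where $\xi$ is the first coordinate. Take $H_0=I$ and a small nonzero $x_0$ on the first axis. For any positive $\gamma_k$ the iterates remain on this axis, with

$$\xi_1=-\xi_0^2,\qquad \xi_{k+2}=\frac{\xi_k\xi_{k+1}}{1+\xi_k+\xi_{k+1}}.$$

The run is nonterminating and Q-superlinearly convergent, and all its steps are parallel. If $\gamma_k=1$, then nevertheless $H_k\to I=A^{-1}$.

The speed of this example is forced. Let $f$ be as in Theorem 5.1, and consider any nonterminating, Q-superlinearly convergent run of (1.2)–(1.3). In normalized variables the secant equation gives

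$$y_k^Tx_{k+2}=y_k^Tx_{k+1}-s_k^T\nabla f(x_{k+1})=O(\|s_k\|e_ke_{k+1}).$$

If $\Omega$ lies on a line, then $y_k/\|s_k\|$ and $x_{k+2}/e_{k+2}$ approach that line, and so $e_{k+2}=O(e_ke_{k+1})$. Thus the steps can converge to a single line only when the R-order is at least $(1+\sqrt5)/2$.

## 6. Summary and concluding remarks

On a strictly convex quadratic, the limiting directions of a nonterminating unit-step BFGS run span more than half of the space in which it eventually moves. If the initial error $H_0-A^{-1}$ is semidefinite, they span all of that space, and their spread is optimal up to an absolute constant. Near a nondegenerate minimizer with a Lipschitz Hessian, the same bound holds for the self-scaling method of Section 5, on the subspace where its limiting matrix is correct.

Three matters are left open. We do not know whether the loss of $\nu$ dimensions in Theorem 4.1 can actually occur when $H_0-A^{-1}$ is indefinite. We have no corresponding lower bound for the unscaled method on non-quadratic functions, where Example 5.2 shows that some further hypothesis is needed. Finally, our results do not bound the number of iterations between visits to a given direction, so they do not establish uniform linear independence of consecutive steps.
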